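\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Exact Deletion Limits for Volume-Sampled Ridge Regression\\
on Equiangular Tight Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Draw $s$ of the $m$ rows of a real equiangular tight frame under the
determinant law, and calibrate the ridge fit to a positive scalar target.
The dimension and codimension are at least two.
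Rhee proved that the residual responses are exactly the worst-case responses
for flat queries at two deletions and for isotropic queries at three.
We determine how many deletions such theorems can allow.

For isotropic queries, the conclusion holds on every such frame and at every
feasible target whenever $\min\{s,m-s\}\le4$.
On doubly transitive frames it holds at every feasible budget.
Both facts follow from one sector inequality, proved without a coefficient
certificate. For flat queries the conclusion holds at three deletions,
which answers a question of Rhee.

Neither limit can be raised. For each $m=4^\ell\ge64$ we construct one frame
on which no residual response is worst case, in three situations.
The first is four deletions, every target, and certain flat queries
arbitrarily close to the identity. The second is five deletions, every target,
and the isotropic query. The third is every budget $5\le s\le m-5$, all
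sufficiently large targets, and the isotropic query.
In the last two situations the sharp risk is not determined by the frame
parameters.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Calibrated volume sampling reproduces a full-data ridge fit in expectation
from an exact number of rows. Its variance depends on the response.
On an equiangular tight frame (ETF), the known worst cases have a simple form.
They are the \emph{residual responses}, which are orthogonal to every column
of the design. Does this remain true when more rows are deleted?
If it does not, where is the first failure?

\citet{rhee2026} introduced this problem and solved it in the first cases.
A query is \emph{flat} if it gives all rows the same squared length.
For flat queries, the residual space is the complete maximizing space at one
and two deletions. For isotropic queries, the same holds at three deletions.
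That proof uses a computer-checked polynomial with 581 coefficients.
The paper asks whether flat queries also work at three deletions, and whether
structural arguments can replace its certificates.
It leaves all deeper budgets open.

We locate the limit for both query classes.
Flat queries work through three deletions and can fail at four.
Isotropic queries work through four deletions and can fail at five.
The isotropic limit is symmetric in the kept and deleted rows.
Suppose $m=4^\ell\ge64$. Then the isotropic conclusion holds at budget $s$,
for all frames with $m$ rows and all feasible targets, if and only if
\[
 \min\{s,m-s\}\le4 .
\]
Table~\ref{tab:scope} lists the assumptions behind each statement.

\begin{table}[ht]
\centering
\caption{Worst-case responses on real ETFs with $d,m-d\ge2$.
The target is a feasible scalar $\lambda>0$.
Twisted frames exist for $m=4^\ell\ge64$.}
\label{tab:scope}
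\small
\begin{tabular}{@{}p{.30\textwidth}p{.26\textwidth}p{.37\textwidth}@{}}
\toprule
\raggedright Frame and budget & \raggedright Query and target
& \raggedright Conclusion\tabularnewline
\midrule
\raggedright Any; $\min\{s,m-s\}\le4$ & \raggedright Isotropic; any $\lambda$
& \raggedright The residual space is the maximizing space
(Theorem~\ref{thm:isotropic}).\tabularnewline[3pt]
\raggedright Doubly transitive; $s<m$ & \raggedright Isotropic; any $\lambda$
& \raggedright Same conclusion (Theorem~\ref{thm:isotropic}).\tabularnewline[3pt]
\raggedright Any with $m\ge10$; $m-s\in\{2,3\}$
& \raggedright Nonzero PSD; any $\lambda$
& \raggedright Envelope and attainment test. All residuals maximize iff the
query is flat (Theorem~\ref{thm:flat}).\tabularnewline[3pt]
\raggedright Twisted; $s=m-4$ & \raggedright An explicit flat family; any $\lambda$
& \raggedright No residual maximizes (Theorem~\ref{thm:counter}).\tabularnewline[3pt]
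\raggedright Twisted; $s=m-5$ & \raggedright Isotropic; any $\lambda$
& \raggedright No residual maximizes. The parameters do not determine the risk.\tabularnewline[3pt]
\raggedright Twisted; $5\le s\le m-5$ & \raggedright Isotropic; all large $\lambda$
& \raggedright Same as the preceding row.\tabularnewline
\bottomrule
\end{tabular}
\end{table}

The pattern could break in two ways. Fitted responses could become riskier
than residual responses. The response operator could also couple the two
spaces. For the isotropic query, we show that the average fitted risk is
strictly below the average residual risk at every feasible budget.
Our counterexamples come from coupling.
It first enters through one sum over four rows for flat queries, and one sum
over five rows for isotropic queries.

\paragraph{Mathematical contributions.}
The main result is the family of counterexamples, together with the positive
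theorems that make it sharp.
The frames differ from the symplectic frames by two column transpositions in
their Hadamard blocks. This small change lets us evaluate both obstructing sums
in closed form. The sector inequality extends Rhee's isotropic gap from one
budget to all feasible budgets, in averaged form.
Its proof uses Cauchy--Schwarz and Jensen's inequality.

\paragraph{Foundations and related work.}
The sampling procedure, its calibration and the normalized risk are those of
\citet{rhee2026}. To our knowledge, that paper has the only earlier exact
results for this risk on ETFs. \citet{rheebyunseo2026} classify covariance
contact for unpenalized volume sampling.
\citet{bodmann2005} count triangles in real ETFs and show that worst-case
erasure errors can separate frames with equal parameters.
Low moments of random subframes are known to depend only on the parameters
\citep{haikin2018}. The split between forced and unforced subgraph counts also
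underlies the $t$-vertex condition for strongly regular graphs
\citep{brouwer2021}. These works do not treat determinant-weighted ridge
covariance. Appendix~\ref{app:sources} credits the individual techniques.

\paragraph{Reading order.}
Section~\ref{sec:setup} fixes the model and the deletion operator.
Section~\ref{sec:sector} proves the sector inequality.
Sections~\ref{sec:isotropic} and~\ref{sec:flat} give the positive theorems.
Section~\ref{sec:counter} constructs the counterexamples.
The appendices contain the three-deletion algebra and two exact averages.

\section{Calibrated sampling on a frame}\label{sec:setup}
\subsection{Frames, risk and maximizers}
Let $X\in\mathbb R^{m\times d}$ be a real ETF with rows $x_i^\top$.
Throughout, $d\ge2$ and $m-d\ge2$.
We scale the rows so that distinct rows have inner product $\pm1$. Thus
\[
 T=XX^\top=\nu I+Q,\qquad X^\top X=gI,\qquad g=m\nu/d .
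\]
Here $Q$ is a \emph{Seidel matrix}: it is symmetric, with zero diagonal and
all other entries $\pm1$. To convert from unit rows, multiply the rows by
$\sqrt\nu$ and both penalties by $\nu$. This divides every risk by $\nu$ and
changes no maximizer.

Put $P=T/g$ and $P^\perp=I-P$. Their ranges are the \emph{fitted space} and
the \emph{residual space} $\ker X^\top$. On these spaces $Q$ has eigenvalues
$\theta=g-\nu$ and $-\nu$. With $\gamma=\theta-\nu$,
\begin{equation}\label{eq:seidel}
 Q^2=(m-1)I+\gamma Q,\qquad \theta\nu=m-1,\qquad \theta/\nu=(m-d)/d .
\end{equation}
In particular, $m$ and $d$ determine $\theta,\nu,g,\gamma$.

Fix a budget $1\le s<m$ and put $k=m-s$. For a size-$s$ set $S$, write $D$ for
its complement. Put $G_S=X_S^\top X_S$, $G_D=gI-G_S$ and $A_S=G_S+rI$,
where $r>0$. We draw $S$ with probability proportional to $\det A_S$ and fit
$w_S=A_S^{-1}X_S^\top y_S$. The response $y$ is fixed.
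For a target $\lambda>0$, put
\[
 \rho=\frac g{g+\lambda},\qquad \delta=d\rho .
\]
The penalty $r$ is \emph{calibrated} if $\E w_S=(\rho/g)X^\top y$ for all $y$.

We use the following facts from \citet[Theorem~2.1, Lemma~2.2 and the proof of
Theorem~5.2]{rhee2026}. The normalizer of the law is $r^d\sum_j\omega_j$, where
\begin{equation}\label{eq:latent}
 \omega_j=\binom{m-j}{s-j}\binom dj(g/r)^j,\qquad 0\le j\le\min\{s,d\}.
\end{equation}
Let $j$ be random with mass proportional to $\omega_j$.
Then $r$ is calibrated exactly when $\E j=\delta$.
As $r$ increases from zero to infinity, $\E j$ decreases strictly from
$\min\{s,d\}$ to zero. Hence a calibrated penalty exists exactly when
$\delta<s$. We then call $\lambda$ \emph{feasible}, and we always use this
penalty. It depends only on $m,d,s,\lambda$. It increases strictly with
$\lambda$ and tends to infinity with it.

For a nonzero query $W\succeq0$, define the symmetric matrix $C$ by
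$y^\top Cy=\tr(W\operatorname{Cov}(w_S))$.
The minimized full-data objective is $y^\top Ky$, where $K=P^\perp+(1-\rho)P$.
The \emph{risk} of $y\ne0$ is $y^\top Cy/y^\top Ky$.
Its maximum is the sharp risk $h_s(X,W)$.
The maximizers, together with zero, form the \emph{maximizing space}.
Put
\[
 H=XWX^\top,\qquad h_i=H_{ii},\qquad \Lambda=\diag(h_i).
\]
The query is flat when all $h_i$ agree.
By scaling, the isotropic case is $W=I$.

\subsection{The deletion operator}
Put $z=g+r$, $t=\theta+r$ and $L=I-T/z$.
Let $Q_D$ be the principal submatrix on $D$.
Matrices indexed by a subset are padded with zeros when we add them. Define
\begin{gather*}
 p_D=\det(tI-Q_D),\qquad R_D=(tI-Q_D)^{-1},\qquad Z=\sum_{|D|=k}p_D,\\
 M=\frac1Z\sum_{|D|=k}p_DR_DHR_D .
\end{gather*}
The matrix $tI-Q_D$ is positive definite because $t>\theta$.

\begin{lemma}[Deletion form]\label{lem:deletion}
The set $D$ has probability $p_D/Z$, and $Z$ depends only on $m,d,s,\lambda$.
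There are $\sigma>0$ and $\kappa>1+g/r$ such that
\[
 X^\top\E R_D=\sigma X^\top,\qquad C=L(M-\sigma^2H)L,\qquad
 K=L(P^\perp+\kappa P)L .
\]
A unit residual $y$ has risk $y^\top My$. If it is a maximizer, then
$My=h_s(X,W)y$.
\end{lemma}
\begin{proof}
Since $A_S=zI-X_D^\top X_D$, we have $\det A_S=z^{d-k}p_D$.
This gives the law, and \eqref{eq:latent} gives the claim about $Z$.
The Woodbury identity yields
\[
 w_S=z^{-1}X^\top y-X^\top R_DLy .
\]
The matrix $L=P^\perp+(r/z)P$ is invertible.
Calibration therefore forces $X^\top\E R_D=\sigma X^\top$ for a scalar
$\sigma$, and $1-\rho=(r/z)(1+g\sigma)$.
We have $\sigma>0$ because $\E R_D$ is positive definite.
Centering $X^\top R_DLy$ gives the formula for $C$.
The formula for $K$ holds with $\kappa=(1+g\sigma)z/r$.
For a residual, $Ly=y$ and $Hy=0$. A maximizer also satisfies $Cy=h_sKy$.
The last two claims follow.
\end{proof}

\section{A sector inequality at every budget}\label{sec:sector}
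In this section $W=I$. Define the two sector averages
\[
 c_R=\frac{\tr(P^\perp C)}{m-d},\qquad c_F=\frac{\tr(PC)}d .
\]
The average normalized risks on the two spaces are $c_R$ and $c_F/(1-\rho)$.

\begin{theorem}[Strict sector order]\label{thm:sector}
For every $1\le s<m$ and every feasible $\lambda$,
\begin{equation}\label{eq:cR}
 c_R=\frac{\E\tr(G_SG_DA_S^{-2})}{g(m-d)},\qquad (1-\rho)c_R>c_F .
\end{equation}
\end{theorem}
\begin{proof}
\step{Reduction to one moment.}
The matrices $G_S,G_D,A_S$ commute. Put $B_S=G_SA_S^{-1}$ and
\begin{gather*}
 u_a=\tfrac1d\E\tr(G_SG_DA_S^{-a})\quad(a=0,1,2),\\
 \varepsilon=\tfrac1d\E\tr(G_DA_S^{-1})>0,\qquad
 V=\tfrac1d\E\tr B_S^2-\rho^2 .
\end{gather*}
Let $F_S$ be the fit map, so that $w_S=F_Sy$.
Then $F_SF_S^\top=G_SA_S^{-2}$ and $F_SX=B_S$.
Calibration gives $\E B_S=\rho I$ and $C=\E F_S^\top F_S-(\rho/g)^2T$.
Taking traces against $P$ and $P^\perp$ proves the formula for $c_R$, and gives
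\[
 c_R=\frac{\nu u_2}{g\theta},\qquad c_F=\frac Vg .
\]
Next, $rG_DA_S^{-1}=gI-zB_S$. Take expected traces of this identity, and of its
product with $B_S$. We obtain
\begin{equation}\label{eq:eps}
 r\varepsilon=g-z\rho,\qquad z(1-\rho)=r(1+\varepsilon),\qquad
 zV=r(\rho\varepsilon-u_2).
\end{equation}
Therefore
\begin{equation}\label{eq:gap}
 (1-\rho)c_R-c_F=\frac r{g\theta z}\{u_2(g+\nu\varepsilon)-\theta\rho\varepsilon\}.
\end{equation}

\step{The two lower moments.}
Equiangularity gives $\tr(G_SG_D)=\sum_{i\in S,\,l\in D}T_{il}^2=sk$ for every
$S$. Thus $u_0=sk/d$. The weights \eqref{eq:latent} satisfy
\[
 r(j+1)\omega_{j+1}=g\,\frac{(d-j)(s-j)}{m-j}\,\omega_j ,
\]
where $\omega_{j+1}=0$ beyond the support. Summing over $j$ gives
$r\delta=g(d-\delta)-gk\,\E[(d-j)/(m-j)]$.
Put $\eta=\E[j/(m-j)]$. By \eqref{eq:eps},
\begin{equation}\label{eq:drift}
 r\varepsilon=\frac{gk}d\,\E\frac{d-j}{m-j}=\frac kd(\nu-\theta\eta).
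\end{equation}
Since $B_S=I-rA_S^{-1}$ and $\tr G_D=k\nu$, it follows that
$u_1=k\nu/d-r\varepsilon=k\theta\eta/d$.

\step{Three elementary bounds.}
The function $(d-j)/(m-j)$ is concave in $j$.
By \eqref{eq:eps}, $r(\varepsilon+\rho)=g(d-\delta)/d$.
Jensen's inequality in \eqref{eq:drift} now gives
$\varepsilon/(\varepsilon+\rho)\le k/(m-\delta)$. Equivalently,
\[
 \frac k{d\varepsilon}\ge\frac{s-\delta}\delta,\qquad\text{so that}\qquad
 \frac{km}{d\varepsilon}+k\ge\frac{s(m-\delta)}\delta .
\]
The variable $j$ is nonconstant, so strict convexity gives
$\eta>\delta/(m-\delta)$. It is also a nonnegative integer, so
$\eta\ge\delta/(m-1)$.

Cauchy--Schwarz gives $u_2\ge u_1^2/u_0$. Using $g=m\nu/d$ and
$\theta\nu=m-1$, we conclude that
\[
 \frac{u_2(g+\nu\varepsilon)}{\theta\rho\varepsilon}
 \ge\frac{(m-1)\eta^2}{s\delta}\Big(\frac{km}{d\varepsilon}+k\Big)
 \ge\frac{(m-1)\eta}\delta\cdot\frac{(m-\delta)\eta}\delta>1 .
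\]
Hence \eqref{eq:gap} is positive.
\end{proof}

The theorem includes feasible budgets below the dimension.
It identifies the maximizers whenever $C$ is scalar on each of the two spaces.
We now ask when this is forced.

\section{Isotropic geometry through four deletions}\label{sec:isotropic}
\subsection{Sums that the frame parameters determine}
Put $\cA=\operatorname{span}\{I,Q\}=\operatorname{span}\{P,P^\perp\}$.
A \emph{diagram} is a finite multigraph with two roots, which may be the same
vertex. Loops are allowed. We require all degrees to become even when one edge
joining the roots is added. The other vertices are \emph{internal}.

The \emph{value} of a diagram is an $m$ by $m$ matrix.
Its $(i,j)$ entry is a sum over all labelings of the vertices by $[m]$ that give
the roots the labels $i,j$. Each labeling contributes the product of the entries
of $Q$ along the edges. A \emph{marked} diagram has one edge that carries a
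matrix $H_0$ in place of $Q$. We assume that
\begin{equation}\label{eq:H0}
 H_0=H_0^\top,\qquad \diag H_0=0,\qquad QH_0=\theta H_0 .
\end{equation}
Two values will matter:
\begin{align}
 \Gamma_{ij}&=\sum_{a,b,c}Q_{ia}Q_{ib}Q_{ic}\,Q_{ja}Q_{jb}Q_{jc}\,
                Q_{ab}Q_{ac}Q_{bc},\label{eq:Gamma}\\
 \Omega_{ij}&=Q_{ij}\sum_{a,b}Q_{ia}Q_{ib}Q_{ja}Q_{jb}Q_{ab}(H_0)_{ab}.
 \label{eq:Omega}
\end{align}
The diagram of $\Gamma$ is $K_5$ with the edge between the roots removed.
We call it $K_5^-$.

\begin{lemma}[Reduction]\label{lem:reduction}
\begin{enumerate}
\item An unmarked diagram with at most four vertices, or at most eight edges,
has value in $\cA$.
\item An unmarked diagram with nine edges and no isolated vertex has value in
$\cA$, unless it is $K_5^-$.
\item A marked diagram with at most three vertices has value in $\mathbb RH_0$.
\end{enumerate}
The coefficients depend only on the diagram, $m$ and $d$.
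\end{lemma}
\begin{proof}
A loop makes the value zero. An isolated internal vertex contributes a factor
$m$. Two parallel unmarked edges can be removed using $Q_{ab}^2=1-I_{ab}$.
An internal vertex of degree two can be removed using \eqref{eq:seidel} or
\eqref{eq:H0}. A factor $I_{ab}$ merges two vertices.
These moves preserve the parity condition and add no vertices.
The last two lower the edge count.
Thus we reach \emph{terminal} diagrams.
These have no loops or parallel unmarked edges, and every internal vertex has
degree at least four.

By parity, a terminal diagram without internal vertices has value $I$, $Q$ or
$H_0$. A terminal marked diagram with an internal vertex has at least four
vertices. An unmarked one has at least five.
If it has exactly five, each internal vertex is adjacent to all others.
It is then $K_5^-$, or $K_5$ with a single root.
If it has more than five, it has at least ten edges.
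This is clear with five or more internal vertices.
With four, each is adjacent to a root, so the degree sum is at least $16+4$.
Hence $K_5^-$ is the only unmarked terminal diagram with an internal vertex and
fewer than ten edges.
\end{proof}

For a Seidel matrix $Y$, let $\sgn Y$ be the product of its entries above the
diagonal. Angle brackets denote the uniform average over all Seidel matrices of
a given order.

\begin{lemma}[Local sums]\label{lem:local}
Let $\varphi$ map Seidel matrices of order $b$ to matrices of order $b$, and
commute with conjugation by signed permutation matrices.
If $b\le4$, then $\sum_{|D|=b}\varphi(Q_D)\in\cA$. If $b=5$, then
\[
 \sum_{|D|=5}\varphi(Q_D)-\frac\chi6\,\Gamma-\chi'\diag(\Gamma Q)\in\cA,
 \qquad \chi=\langle\sgn(Y)Y_{12}\varphi(Y)_{12}\rangle ,
\]
for a scalar $\chi'$. All coefficients depend only on $\varphi,m,d$.
Moreover, if $t>3$ and $H_0$ satisfies \eqref{eq:H0}, then
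\begin{equation}\label{eq:four-marked}
 \sum_{|D|=4}p_DR_DH_0R_D-\omega(t)\,\Omega\in\mathbb RH_0 ,
\end{equation}
where
$\omega(t)=\langle\sgn(Y)\det(tI-Y)(tI-Y)^{-1}_{13}(tI-Y)^{-1}_{42}\rangle$
is an average in order four.
\end{lemma}
\begin{proof}
Each entry of $\varphi(Y)$ has a unique multilinear expansion in the signs above
the diagonal. Its monomials correspond to simple graphs.
Equivariance under sign changes leaves only graphs with the required parity.
Equivariance under permutations turns the sum over $D$ into a linear combination
of sums over injective labelings. By inclusion--exclusion, each such sum is the
value of its diagram plus a combination of values with fewer vertices.
Lemma~\ref{lem:reduction} settles $b\le4$.

For $b=5$, a nonterminal simple diagram loses a vertex at its first move.
Only $K_5^-$ and the singly rooted $K_5$ remain.
Their values are $\Gamma$ and $\diag(\Gamma Q)$.
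The monomial of $K_5^-$ is $\sgn(Y)Y_{12}$, so its coefficient is $\chi$.
The factor $1/6$ accounts for the orderings of the three internal vertices.

For \eqref{eq:four-marked}, expand the coefficient of each entry of $H_0$ in the
same way. Consider a terminal marked diagram on four vertices.
Each internal vertex must be an end of the marked edge, and must have three
unmarked edges. Hence there are two internal vertices and two roots.
Parity forces the edge between the roots. This is the diagram of $\Omega$.
Its coefficient for each ordered pair $(a,b)$ in \eqref{eq:Omega} is $\omega(t)$.
\end{proof}

\subsection{The sharp value and all maximizers}
Call $X$ \emph{doubly transitive} if the signed permutation matrices commuting
with $Q$ act doubly transitively on the row indices.
The Paley and symplectic frames are examples; see \citet{taylor1992}.

\begin{theorem}[Isotropic maximizers]\label{thm:isotropic}
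Let $1\le s<m$ and let $\lambda$ be feasible.
Suppose that $\min\{s,m-s\}\le4$, or that $X$ is doubly transitive.
Then $h_s(X,I)=c_R$, and the maximizing space is $\ker X^\top$.
In the first case, $c_R$ depends only on $m,d,s,\lambda$.
\end{theorem}
\begin{proof}
It suffices to show that $C\in\cA$. Indeed, then $C=c_RP^\perp+c_FP$, and
\[
 c_RK-C=\{(1-\rho)c_R-c_F\}P
\]
has a positive coefficient by Theorem~\ref{thm:sector}.

If $k\le4$, apply Lemma~\ref{lem:local} to
\begin{equation}\label{eq:phi}
 \varphi(Y)=\det(tI-Y)\,(Y+\nu I)(tI-Y)^{-2}.
\end{equation}
Its local sum is $ZM$, so Lemma~\ref{lem:deletion} gives $C\in\cA$.
If $s\le4$, use the kept rows. Put $T_S=\nu I+Q_S$.
The weight of $S$ is proportional to $\det(T_S+rI)$, and
$F_S^\top F_S=T_S(T_S+rI)^{-2}$.
Lemma~\ref{lem:local} applies again.

These formulas also show, at any budget, that $C$ commutes with every signed
permutation that commutes with $Q$.
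Under double transitivity, $C_{ii}$ is constant, and so is $C_{ij}Q_{ij}$ for
$i\ne j$. Thus $C\in\cA$.
\end{proof}

At four deletions the value is explicit. The submatrix $Q_D$ has spectrum
$\{3,-1,-1,-1\}$, $\{-3,1,1,1\}$ or $\{\pm1,\pm\sqrt5\}$.
Let $N_+,N_-,N_0$ count these types. Their sum is $\binom m4$.
Summing the signs of triangles and four-cycles with \eqref{eq:seidel} gives
\begin{align*}
 4(N_+-N_-)&=m(m-1)(m-3)\gamma/6,\\
 3(N_++N_-)-N_0&=m(m-1)(\gamma^2-m+2)/8 .
\end{align*}
Hence $N_\pm=m(m-1)(m-2\pm\gamma)(m-6\pm3\gamma)/192$.
These counts evaluate the following form of \eqref{eq:cR}:
\[
 h_{m-4}(X,I)=\frac1{g(m-d)Z}\sum_{|D|=4}p_D
 \sum_{\xi\in\operatorname{spec}Q_D}\frac{(\nu+\xi)(\theta-\xi)}{(t-\xi)^2}.
\]

\section{Flat queries through three deletions}\label{sec:flat}
We use one existence restriction \citep[Theorem~A]{sustik2007}.
If $m\ne2d$, then $\theta$ and $\nu$ are odd integers. If $m=2d$, then $d$ is odd.
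By \eqref{eq:seidel}, $\theta=1$ or $\nu=1$ would give $m-d=1$ or $d=1$.
Also $\theta=\nu=\sqrt{m-1}$ when $m=2d$. Hence either $(m,d)=(6,3)$, or
\begin{equation}\label{eq:large}
 m\ge10,\qquad \theta\ge3,\qquad \nu\ge3 .
\end{equation}
In the $(6,3)$ frame the six matrices $x_ix_i^\top$ form a basis of the symmetric
matrices. Every flat query is then isotropic, and Theorem~\ref{thm:isotropic}
applies. So assume \eqref{eq:large}.
Since $m-g=(\theta-1)(\nu-1)>0$, we have $m-d=m\theta/g>3$.
Every target is therefore feasible at two and three deletions.

Put $n=m-2$, and define six coefficients by the following table.
\begin{equation}\label{eq:coefficients}
\begin{array}{c|c|c}
 &k=2,\ \Delta=t^2-1&k=3,\ \Delta=t^2-4\\ \hline
 a&(nt^2+2\gamma t-2)/\Delta&(n-1)(nt/2+2\gamma)+a_1/\Delta\\
 b&t/\Delta&n-1+\{t(3\theta-2\nu)+2(n-3)\}/\Delta\\
 c&0&t/\Delta\\
 a'&1/\Delta&\{t(n-2)+4\gamma\}/\Delta\\
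 b'&0&2/\Delta\\
 \beta&(t^2+1)/\Delta&nt+2\theta+\{2t(n-2)+4(3\theta-\nu)\}/\Delta
\end{array}
\end{equation}
Here $a_1=t\{(n-1)(n-8)/2+3\gamma^2\}+(5n-17)\gamma$.

\begin{lemma}[Operator and signs]\label{lem:three}
Let $m\ge10$ and $k\in\{2,3\}$. For every query,
\begin{equation}\label{eq:three-operator}
 ZM=a\Lambda+b(T\Lambda+\Lambda T)+cT\Lambda T+(\tr H)(a'I+b'T)+\beta H .
\end{equation}
The coefficients satisfy $a,b>0$ and
\begin{equation}\label{eq:signs}
 \frac ar>2b+g\max\Big\{c,\frac{b^2}a\Big\},\qquad a'\ge rb'\ge0,\qquad
 Z\sigma^2\ge\beta .
\end{equation}
\end{lemma}
Appendix~\ref{app:three} proves the lemma. The case $k=2$ of
\eqref{eq:three-operator} is Rhee's pair operator in our scale.

\begin{theorem}[Envelope and flat-query criterion]\label{thm:flat}
Let $m\ge10$, $m-s\in\{2,3\}$, $\lambda>0$ and $0\ne W\succeq0$.
Put $h_*=\max_ih_i$ and $I_*=\{i:h_i=h_*\}$. Then
\[
 h_s(X,W)\le\bar h:=\frac{ah_*+a'\tr H}Z .
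\]
Equality holds if and only if the rows indexed by $I_*$ are linearly dependent.
In that case the maximizing space consists of the residuals supported on $I_*$.
Every nonzero residual maximizes if and only if $W$ is flat.
The maximizing space is then $\ker X^\top$.
\end{theorem}
\begin{proof}
Put $e=Ly$, $e_F=Pe$ and $u=e+(bg/a)e_F$. Since $Te=ge_F$, the terms of
\eqref{eq:three-operator} that contain $\Lambda$ contribute
\[
 a\,u^\top\Lambda u+g^2(c-b^2/a)\,e_F^\top\Lambda e_F
\]
to $Ze^\top Me$. Also
$\lVert u\rVert^2=\lVert P^\perp e\rVert^2+(1+bg/a)^2\lVert e_F\rVert^2$.
Use Lemma~\ref{lem:deletion}, $\kappa-1>g/r$ and $0\preceq\Lambda\preceq h_*I$.
They give
\begin{align*}
 Zy^\top(\bar hK-C)y\ge{}&a\,u^\top(h_*I-\Lambda)u+(Z\sigma^2-\beta)e^\top He\\
 &+gh_*\big(a/r-2b-g\max\{c,b^2/a\}\big)\lVert e_F\rVert^2\\
 &+g(\tr H)(a'/r-b')\lVert e_F\rVert^2 .
\end{align*}
All terms are nonnegative by \eqref{eq:signs}.
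Since $h_*>0$, the third term is positive unless $y$ is residual.
For a residual $y$, the left side equals $a\,y^\top(h_*I-\Lambda)y$.
This proves the envelope and identifies its equality space.
That space is nonzero exactly when the rows in $I_*$ are dependent.
For a flat query it is the whole residual space.

Conversely, suppose that every nonzero residual maximizes.
Lemma~\ref{lem:deletion} gives $PMP^\perp=0$.
By \eqref{eq:three-operator}, $ZPMP^\perp=(a+gb)P\Lambda P^\perp$.
Hence $\Lambda$ commutes with $P$. No entry of $P$ is zero, so $\Lambda$ is scalar.
\end{proof}

The flat criterion at two deletions is \citet[Theorem~5.1]{rhee2026}.
The criterion at three deletions answers the question in Section~8 of that paper.
The envelope extends its leave-one-out attainment test to both budgets on ETFs.

\section{Frames without residual maximizers}\label{sec:counter}
\subsection{The twisted frame}
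Let $\mathbb V=\mathbb F_2^\ell$ with $\ell\ge3$, and put $v=2^\ell$.
Choose a permutation $\pi_a$ of $\mathbb V$ for each $a\in\mathbb V$.
Index $m=v^2$ rows by pairs $(a,\alpha)\in\mathbb V^2$, and call $a$ the
\emph{block} of the row. Define vectors in $\mathbb R^m$ by
\[
 E_{ab}(a',\alpha)=v^{-1/2}\,\mathbf 1_{a'=a}\,(-1)^{\alpha\cdot\pi_a(b)},
 \qquad F_{ab}=E_{ab}-E_{ba}.
\]
The $E_{ab}$ form an orthonormal basis. The matrix
\[
 U=v\sum_{a,b}E_{ab}E_{ba}^\top,\qquad
 U_{(a,\alpha),(b,\beta)}=(-1)^{\alpha\cdot\pi_a(b)+\beta\cdot\pi_b(a)},
\]
is symmetric with unit diagonal.
Let $X$ have one column $\sqrt v\,F_{ab}$ for each unordered pair $a\ne b$.
Then $X^\top X=2vI$ and $XX^\top=vI-U$. So $X$ is an ETF with
\[
 d=\frac{v(v-1)}2,\qquad Q=I-U,\qquad \nu=v-1,\qquad \theta=v+1 .
\]
The fitted space is spanned by the $F_{ab}$.
The residual space is spanned by the $E_{ab}+E_{ba}$.
This is a Steiner ETF on a complete graph \citep{goethals1970,fickus2012}.

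If every $\pi_a$ is the identity, we obtain the \emph{symplectic frame}
$X^\circ$. The exponent in $U$ is then a symplectic form on $\mathbb V^2$.
Symplectic maps preserve $U$, and translations preserve it up to conjugation by
signs. Hence $X^\circ$ is doubly transitive.

Now fix independent $p,q\in\mathbb V$. Put $o=p+q$ and $\Pi=\{0,p,q,o\}$.
The \emph{twisted frame} $X^\star$ uses the transpositions
\[
 \pi_p=(p\ \,o),\qquad \pi_q=(q\ \,o),
\]
and the identity in all other blocks. Fix $u\notin\Pi$.
Let $W_0$ have entry one in the two off-diagonal positions that join the columns
$\sqrt vF_{p0}$ and $\sqrt vF_{u,u+o}$, and zero elsewhere. Then
\[
 X^\star W_0X^{\star\top}=vH_0,\qquad
 H_0=F_{p0}F_{u,u+o}^\top+F_{u,u+o}F_{p0}^\top .
\]
The two columns have disjoint supports, so $H_0$ satisfies \eqref{eq:H0}.
Thus $I+\epsilon W_0$ is a flat PSD query whenever $|\epsilon|\le1$.

\begin{theorem}[The deletion limits are sharp]\label{thm:counter}
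For every $\ell\ge3$, the twisted frame has the following properties.
\begin{enumerate}
\item Let $s=m-4$, $\lambda>0$ and $0<|\epsilon|\le1$.
No residual response maximizes risk for the flat query $I+\epsilon W_0$.
\item Let $s=m-5$ and $\lambda>0$. No residual response maximizes risk for the
query $I$. Moreover, $h_s(X^\star,I)>h_s(X^\circ,I)$.
\item Let $5\le s\le m-5$. Both conclusions of part~2 hold for all sufficiently
large $\lambda$. For all but finitely many feasible $\lambda$, the isotropic
maximizing space differs from the residual space.
\end{enumerate}
\end{theorem}

The smallest member has 64 rows in dimension 28.
Part~3 and Theorem~\ref{thm:isotropic} prove the equivalence stated in the
introduction. We first evaluate $\Gamma$ and $\Omega$ on the frame.
We then show that they enter the risk with positive coefficients.

\subsection{The two obstructions}
Write $\operatorname{sym}A=A+A^\top$, and put
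\[
 N=\sum_{a\notin\Pi}E_{a0}E_{a+o,0}^\top .
\]

\begin{lemma}[Values on the twisted frame]\label{lem:values}
On $X^\star$ we have $\Gamma+6v^4N\in\cA$.
On $X^\circ$ we have $\Gamma\in\cA$, with the same coefficients of $I$ and $Q$.
On both frames $\diag(\Gamma Q)$ is the same scalar matrix. On $X^\star$,
\begin{equation}\label{eq:Omega-value}
 \Omega-2v^2\operatorname{sym}\big(E_{o0}F_{u+p,u+q}^\top
   -E_{p0}F_{u,u+o}^\top\big)\in\mathbb RH_0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma_U$ and $\Omega_U$ be \eqref{eq:Gamma} and \eqref{eq:Omega} with $U$ in
place of $Q$. Expand $U=I-Q$ on each edge. Any factor $I$ merges two vertices.
Lemma~\ref{lem:reduction} therefore gives $\Gamma_U+\Gamma\in\cA$ and
$\Omega_U-\Omega\in\mathbb RH_0$, with coefficients depending only on $v$.
Put
\[
 [b,c,e]_a=\pi_a^{-1}\{\pi_a(b)+\pi_a(c)+\pi_a(e)\}.
\]
The relation $f=[b,c,e]_a$ is symmetric in $b,c,e,f$.

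\step{The five-row sum.}
Let the roots lie in blocks $a,b$ and the internal vertices in blocks $c,e,f$.
Sum over the second coordinate of each internal vertex.
Orthogonality of characters gives
\[
 \Gamma_U=v^4\sum E_{a,[c,e,f]_a}E_{b,[c,e,f]_b}^\top ,
\]
where the sum runs over all $a,b,c,e,f$ such that
\begin{equation}\label{eq:constraints}
 f=[a,b,e]_c,\qquad c=[a,b,f]_e,\qquad e=[a,b,c]_f .
\end{equation}
If $a=b$, these equations say $c=e=f$. Those terms sum to $v^4I$.

If $a\ne b$, then $c,e,f$ are distinct.
Suppose two of them, say $c$ and $e$, carry the identity permutation.
Then $f=a+b+e=a+b+c$, which is impossible.
Thus $\Gamma_U=v^4I$ on $X^\circ$.
On $X^\star$ we may take $c=p$ and $e=q$, up to six orderings.
The third equation then says $a+b=o$.
If $\{a,b\}$ is $\{p,q\}$ or $\{0,o\}$, the first equation gives $f=p$.
This is excluded. Otherwise $a,b\notin\Pi$, and the first two equations both give
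$f=o$. Since $[p,q,o]_a=[p,q,o]_b=0$, we obtain
\[
 \Gamma_U=v^4I+6v^4N .
\]
Finally, $NQ=N-v\sum_{a\notin\Pi}E_{a0}E_{0,a+o}^\top$ has zero diagonal blocks.
This proves the claim about $\diag(\Gamma Q)$.

\step{The four-row sum.}
The formula for $\Omega_U$ is linear in the marked matrix, and is unchanged when
that matrix is transposed. The same character sums send
$E_{cc'}E_{ff'}^\top$ to
\[
 v^2\sum E_{a,[b,c,f]_a}E_{b,[a,c,f]_b}^\top ,
\]
summed over $a,b$ with $c'=[a,b,f]_c$ and $f'=[a,b,c]_f$.
We need $\{c,c'\}=\{p,0\}$ and $\{f,f'\}=\{u,u+o\}$.

For $(c,c')=(0,p)$, the conditions give $a+b=f+p=f'$.
This is impossible, since $f+f'=o$.
For $(c,c')=(p,0)$, they give $\pi_p(a)+\pi_p(b)=f$ and $a+b=f+q$.
The map $\pi_p$ adds $q$ on $\{p,o\}$ and fixes all other points.
Hence exactly one of $a,b$ lies in $\{p,o\}$.
So $\{a,b\}$ is $\{p,f'\}$ or $\{o,f+p\}$. The resulting sum is
\[
 v^2\operatorname{sym}\big(E_{p0}E_{f'f}^\top+E_{o0}E_{f+p,f+q}^\top\big).
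\]
Subtract the case $f=u+o$ from the case $f=u$.
Doubling for the transposed term of $H_0$ gives \eqref{eq:Omega-value}.
\end{proof}

\subsection{The obstructions do not cancel}
\begin{lemma}[Local coefficients]\label{lem:coefficients}
For $t>3$,
\[
 \omega(t)=\frac{12}{(t^2-5)(t^2-9)} .
\]
Let $\chi(t)$ be the order-five coefficient of Lemma~\ref{lem:local} for the map
\eqref{eq:phi}. Then $\chi(t)>0$ for $t>4$, and $\chi(t)=456t^{-5}+O(t^{-6})$ as
$t\to\infty$.
\end{lemma}
Appendix~\ref{app:local} evaluates both averages.
At deeper budgets, larger sets of rows could in principle cancel the five-row term.
The next result shows that they only multiply its leading coefficient by a
binomial coefficient.

\begin{proposition}[First undetermined term]\label{prop:expansion}
Let $W=I$ and $5\le k\le m-5$. On any fixed frame, as $t\to\infty$,
\[
 t^{2-k}ZM=\alpha_0(t)I+\alpha_1(t)Q+76\binom{m-10}{k-5}t^{-8}\,\Gamma+O(t^{-9}).
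\]
Here $\alpha_0,\alpha_1$ are polynomials in $1/t$ that depend only on $m,d,k$.
\end{proposition}
\begin{proof}
The left side equals
\[
 \sum_{|D|=k}\det(I-Q_D/t)\,(Q_D+\nu I)(I-Q_D/t)^{-2}.
\]
Expand it using $\det(I-A)=\exp(-\sum_{j\ge1}\tr A^j/j)$.
The coefficient of $t^{-j}$ is a combination of products
$Q_D^{j_0}\prod_i\tr Q_D^{j_i}$ of total degree $j$ or $j+1$.
The products of degree $j+1$ have $j_0\ge1$, and their coefficients are absolute
constants. Each product is a diagram made of one path and some cycles, with labels
restricted to $D$.

Now sum over $D$. A labeling with exactly $b$ distinct labels receives weight
$\binom{m-b}{k-b}$, which is zero for $b>k$.
Apply M\"obius inversion on the partitions $\pi$ of the vertex set.
This writes the sum as $\sum_\pi c_\pi$ times the unrestricted value of the
quotient diagram by $\pi$. The numbers $c_\pi$ depend only on $\pi,m,k$.
By Lemma~\ref{lem:reduction}, all terms through order $t^{-8}$ lie in $\cA$,
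except quotients of degree-nine products that equal $K_5^-$.

Such a product has ten vertices. The two ends of the path have degree one, and the
other vertices have degree two. In $K_5^-$ the roots have degree three and the
internal vertices have degree four. Hence $\pi$ consists of five pairs.
Refining $\pi$ means splitting some of these pairs. Therefore
\[
 c_\pi=\sum_{j=0}^5(-1)^j\binom5j\binom{m-5-j}{k-5-j}=\binom{m-10}{k-5}.
\]
Both sides of the last identity count the $k$-sets that contain five given points
and avoid five others.
The coefficient of $t^{-8}\Gamma$ is thus $c_0\binom{m-10}{k-5}$, for an absolute
constant $c_0$.

To find $c_0$, take $k=5$ on $X^\star$.
There $\Gamma\notin\cA$ and $\diag(\Gamma Q)\in\cA$, by Lemma~\ref{lem:values}.
Lemma~\ref{lem:local} gives $ZM-\chi(t)\Gamma/6\in\cA$.
Lemma~\ref{lem:coefficients} then gives $c_0=456/6=76$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}
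\begin{proof}
Every target is feasible in parts~1 and~2, since $m-5>d$.
In all three parts, $t>\theta\ge9$.

\step{Four deletions.}
Here $H=T+\epsilon vH_0$. By Lemmas~\ref{lem:local} and~\ref{lem:values},
\[
 ZM-2\epsilon v^3\omega(t)\operatorname{sym}
 \big(E_{o0}F_{u+p,u+q}^\top-E_{p0}F_{u,u+o}^\top\big)\in\cA+\mathbb RH_0 .
\]
All vectors $F_{ab}$ are fitted. Hence the compression of $M$ to the residual space
is scalar, and all nonzero residuals have the same risk.
If one of them maximized, all would. Lemma~\ref{lem:deletion} would then give
$PMy=0$ for every residual $y$. But $y=E_{o0}+E_{0o}$ is residual, and
\[
 ZPMy=2\epsilon v^3\omega(t)F_{u+p,u+q}\ne0 .
\]

\step{Two properties of $N$.}
The orthonormal residuals $(E_{a0}+E_{0a})/\sqrt2$, $a\notin\Pi$, show that the
largest eigenvalue of $-P^\perp NP^\perp$ is $1/2$.
The range of $N$ lies in the span of the $E_{a0}$ with $a\ne0$.
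Each vector in that span has fitted and residual parts of equal norm. Thus
\begin{equation}\label{eq:equal-parts}
 \lVert PNy\rVert=\lVert P^\perp Ny\rVert\qquad\text{for every }y .
\end{equation}

\step{Five deletions.}
Lemmas~\ref{lem:local}--\ref{lem:coefficients} give
\begin{equation}\label{eq:five}
 M=\mu_0I+\mu_1Q-\zeta N\quad\text{on }X^\star,\qquad
 M=\mu_0I+\mu_1Q\quad\text{on }X^\circ .
\end{equation}
The scalars $\mu_0,\mu_1$ are the same on both frames, and
$\zeta=v^4\chi(t)/Z>0$.
Put $\mu=\mu_0-\nu\mu_1$. By Theorem~\ref{thm:isotropic}, $h_s(X^\circ,I)=\mu$.
On $X^\star$ the largest residual risk is $\mu+\zeta/2$.
This proves the strict comparison.
A unit residual maximizer $y$ would satisfy $My=(\mu+\zeta/2)y$, and so $Ny=-y/2$.
This contradicts \eqref{eq:equal-parts}.

\step{All remaining budgets.}
Proposition~\ref{prop:expansion} and Lemma~\ref{lem:values} give \eqref{eq:five}
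on both frames, with errors of norm $O(\zeta/t)$ and
\[
 \zeta=456\,v^4\binom{m-10}{k-5}\frac{t^{k-10}}Z>0 .
\]
Thus $h_s(X^\circ,I)=\mu+O(\zeta/t)$.
The largest residual risk on $X^\star$ is $\mu+\zeta/2+O(\zeta/t)$.
A unit residual maximizer would satisfy $Ny=-y/2+O(1/t)$.
For large $t$ this again contradicts \eqref{eq:equal-parts}.
Since $t\to\infty$ with $\lambda$, both conclusions hold for large targets.

Finally, $PMP^\perp=-\zeta\{PNP^\perp+O(1/t)\}$ and $PNP^\perp\ne0$.
So $PMP^\perp$ is a nonzero rational function of $t$.
It vanishes at only finitely many values of $t$, and $\lambda\mapsto t$ is injective.
At every other feasible target, Lemma~\ref{lem:deletion} shows that some nonzero
residual is not a maximizer.
\end{proof}

\section{Scope and open questions}\label{sec:conclusion}
A theorem covering all real ETFs can allow three deletions for flat queries and
four for isotropic queries. It can allow no more.
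Deeper budgets need a further hypothesis on the frame.
For isotropic queries, double transitivity is one such hypothesis.

The counterexamples concern exact attainment. We do not claim that the excess risk
is numerically large. For $5\le s\le m-6$, we exclude all residual maximizers only
at large targets. Theorem~\ref{thm:flat} does not compute the sharp value when its
envelope is unattained. The sector argument replaces Rhee's ETF certificate.
It does not replace the certificate for balanced replicas.

Some questions remain. Is there a frame without double transitivity on which the
residual space maximizes isotropic risk at every budget and feasible target?
On which frames do all flat queries work at four deletions?
Does a counterexample exist with fewer than 64 rows?

\section*{AI use statement}
An AI system produced this paper. No proof relies on a computer calculation.

\appendix
\section{Operator and signs at two and three deletions}\label{app:three}
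We prove Lemma~\ref{lem:three}. We use \eqref{eq:seidel} and $QH=HQ=\theta H$
throughout. Write $H_D$ for the principal submatrix of $H$.

\subsection{The operator}
For $k=2$, we have $p_D=\Delta$ and $R_D=(tI+Q_D)/\Delta$. Summing over pairs gives
\begin{gather*}
 \Delta ZM=(nt^2+2\theta t-2)\Lambda+t(Q\Lambda+\Lambda Q)+(\tr H)I+(t^2+1)H,\\
 Z=\binom m2\Delta,\qquad Z\sigma=(m-1)t+\theta .
\end{gather*}
Substitution of $Q=T-\nu I$ gives the first column of \eqref{eq:coefficients}.

For $k=3$, let $D=\{i,j,l\}$ and $\tau=Q_{ij}Q_{jl}Q_{li}$.
Then $I+\tau Q_D=\xi\xi^\top$ for a sign vector $\xi$. Hence
\[
 p_D=(t+\tau)^2(t-2\tau)=t^3-3t-2\tau,\qquad
 R_D=\frac1{t+\tau}\Big(I+\frac{\tau\xi\xi^\top}{t-2\tau}\Big).
\]
For fixed $i\ne j$, \eqref{eq:seidel} gives $\sum_l\tau=\gamma$.
Since $p_DR_D=(t^2-1)I+(t+\tau)Q_D$, we obtain
\begin{equation}\label{eq:Zsigma}
\begin{aligned}
 Z&=\tfrac16(n+1)(n+2)\{n(t^3-3t)-2\gamma\},\\
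 Z\sigma&=\tfrac12n(n+1)(t^2-1)+(nt+\gamma)\theta .
\end{aligned}
\end{equation}
Put $\psi=\xi^\top H_D\xi=\tr H_D+\tau\tr(Q_DH_D)$. Then
\[
 p_DR_DH_DR_D=tH_D+Q_DH_D+H_DQ_D+\frac{\psi(t+2\tau)}\Delta(I+\tau Q_D).
\]
Summed over $D$, the first three terms give
\[
 (nt+2\theta)H+(n-1)(Q\Lambda+\Lambda Q)+(n-1)(nt/2+2\theta)\Lambda .
\]
For the last term, fix $i\ne j$ and sum over $l\notin\{i,j\}$:
\begin{align*}
 \sum_l\psi&=(n-3)(h_i+h_j)+\tr H+2(3\theta-\nu)Q_{ij}H_{ij},\\
 \sum_l\tau\psi&=(3\theta-\nu)(h_i+h_j)+2(n-2)Q_{ij}H_{ij}+Q_{ij}(Q\Lambda Q)_{ij}.
\end{align*}
Thus $\Delta$ times the $(i,j)$ entry of the summed last term is
$Q_{ij}\sum_l(t\tau+2)\psi$.
For the diagonal, use
\[
 \sum_{j\ne i}Q_{ij}H_{ij}=\theta h_i,\qquad
 \sum_{j\ne i}Q_{ij}(Q\Lambda Q)_{ij}=\gamma(\tr H-h_i).
\]
Then $\Delta$ times the $(i,i)$ entry is
$\frac12\sum_{j\ne i}\sum_l(t+2\tau)\psi$, which equals
\begin{multline*}
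 \big[t\{n(n-3)/2+\theta(3\theta-\nu)\}+(n-1)(5\theta-\nu)\big]h_i\\
 +\{t(n-1)+2(2\theta-\nu)\}\tr H .
\end{multline*}
Compare these sums with \eqref{eq:three-operator}, using $T=Q+\nu I$.
The off-diagonal entries give $b,c,b',\beta$.
The diagonal entries then give $a,a'$, after using $\theta\nu=n+1$.

As a check, take $(m,d)=(16,6)$ and $r=1$.
Then $a=4887/8$, $a'=5/2$ and $Z=110720$.
The isotropic value in the unit-row scale is $\nu^2(a+ma')/Z=46863/885760$.
This agrees with the example after Theorem~5.2 of \citet{rhee2026}.

\subsection{The signs}
Put $n_0=(n-8)/3\ge0$. From $(\theta-3)(\nu-3)\ge0$ and $\theta\nu=n+1$,
\[
 6\le g\le\frac{n+10}3\le n-1,\qquad |\gamma|\le n_0,\qquad
 \nu\le\frac{n+1}3,\qquad 0<r\le t-3 .
\]

\step{Two deletions.}
We have $\Delta a\ge t^2(n-2n_0/3-2/9)=7(n+2)t^2/9\ge gt^2$. Therefore
\[
 \Delta a/r>6t>2t+1\ge\Delta(2b+gb^2/a).
\]
The condition on $a',b'$ is immediate. Also
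$Z\beta=\binom m2(t^2+1)<(m-1)^2t^2<(Z\sigma)^2$.

\step{Three deletions: the first two conditions.}
Since $t>3$,
\[
 a_1\ge\tfrac92n_0(3n_0+7)+9\gamma^2-(15n_0+23)|\gamma|\ge0 .
\]
Indeed, $\frac{27}2n_0^2+9\gamma^2\ge15n_0|\gamma|$ and $\frac{63}2n_0\ge23|\gamma|$.
Hence
\[
 a\ge(n-1)t\Big(\frac n2-\frac{2n_0}3\Big)=\frac{(n-1)(5n+32)t}{18}
 \ge\frac23(n-1)gt .
\]
Next use $t/\Delta\le3/5$, $\Delta\ge5$ and $3\theta-2\nu\le3(t-2)$. They give
\[
 0<n-1-\tfrac25(n+1)\le b\le n+2+\tfrac25(n-3)\le2(n-1).
\]
It follows that $gb^2/a\le6(n-1)/t$. Also $gc\le9g/(5t)\le2(n-1)/t$. On the other
hand,
\[
 \frac ar\ge\frac{4(n-1)t}{t-3}>4(n-1)+\frac{12(n-1)}t .
\]
This proves the first inequality in \eqref{eq:signs}. For the second,
\[
 \Delta(a'-rb')=t(n-4)+2\theta+4\gamma\ge3(n-4)-4n_0>0 .
\]

\step{Three deletions: the centering condition.}
Put $x=t^2>9$. We have $nt+\gamma\ge(n+1)t/2$ and $-2\gamma\le nt/4$.
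So \eqref{eq:Zsigma} gives
\begin{align*}
 (Z\sigma)^2&\ge\tfrac14n^2(n+1)^2(x-1)^2\{1+2\theta/(nt)\},\\
 Z&\le\tfrac16n(n+1)(n+2)\,t\,(x-11/4).
\end{align*}
Also $2t(n-2)+4(3\theta-\nu)\le2nt+8\theta\le\frac{12}5(nt+2\theta)$. Thus
\[
 \beta\le nt\{1+2\theta/(nt)\}\frac{x-8/5}{x-4}.
\]
Since $3(n+1)/\{2(n+2)\}\ge27/20$, the inequality $(Z\sigma)^2\ge Z\beta$ follows from
\[
 27(x-1)^2(x-4)>x(4x-11)(5x-8).
\]
At $x=9+w$, the difference of the two sides is $7w^3+114w^2+506w+315>0$. \qed

\section{The two local averages}\label{app:local}
We prove Lemma~\ref{lem:coefficients}. \emph{Switching} means conjugation by a
diagonal sign matrix. Both averaged quantities are invariant under switching.
All switching classes of a given order have the same size.

\subsection{Order four}
There are eight classes. Let $J$ be the all-ones matrix.
The classes of $J-I$ and $I-J$ contribute $(t+1)/(t-3)$ and $(t-1)/(t+3)$.
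Each of the other six has a representative with one negative edge.
It has $\sgn Y=-1$ and $\det(tI-Y)=(t^2-1)(t^2-5)$.
The adjugate of $tI-Y$ has entry $-(t-3)(t+1)$ on the negative edge and
$(t+3)(t-1)$ on the opposite edge. On the other four edges it has entry $t^2-1$.
The negative edge is $13$ or $24$ in two of these classes. Hence
\begin{align*}
 8\omega(t)&=\frac{t+1}{t-3}+\frac{t-1}{t+3}+\frac{2(t^2-9)-4(t^2-1)}{t^2-5}\\
 &=\frac{24}{t^2-9}-\frac{24}{t^2-5}.
\end{align*}
This is the stated formula.

\subsection{Order five}
Write $p(t)=\det(tI-Y)$ and $R=(tI-Y)^{-1}$. Permutation symmetry gives
$20\chi=\langle\sgn(Y)\tr(Y\varphi(Y))\rangle$. Now
\begin{gather*}
 Y(Y+\nu I)R^2=t(t+\nu)R^2-(2t+\nu)R+I,\\
 p\tr R=p',\qquad p\tr R^2=p'^2/p-p'' .
\end{gather*}
The coefficients of $p$ have degree at most five in the entries of $Y$.
Those of the polynomial part of $p'^2/p$ have degree at most three.
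All are orthogonal to $\sgn Y$, which has degree ten. Therefore
\[
 \chi(t)=\frac{t(t+\nu)}{20}\,\langle\sgn(Y)\,S_Y(t)\rangle,\qquad
 S_Y(t)=\sum_{\xi\text{ simple root of }p}\frac{p'(\xi)}{t-\xi}.
\]
The following table lists representatives by their negative edges.
\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lrrll@{}}
\toprule
Negative edges & Classes & $\sgn$ & $p(t)$ & $S_Y(t)$\\
\midrule
None & 1 & $+$ & $(t-4)(t+1)^4$ & $\frac{625}{t-4}$\\
One & 10 & $-$ & $(t-1)(t+1)^2(t^2-t-8)$
 & $-\frac{32}{t-1}+\frac{33(9t+15)}{t^2-t-8}$\\
Two disjoint & 15 & $+$ & $(t-1)^2(t+3)(t^2-t-4)$
 & $\frac{128}{t+3}+\frac{17(t+11)}{t^2-t-4}$\\
Pentagon & 12 & $-$ & $t(t^2-5)^2$ & $\frac{25}t$\\
\bottomrule
\end{tabular}
\end{center}
The negatives of the first three rows supply the remaining 26 of the 64 classes.
They satisfy $\sgn(-Y)=\sgn Y$ and $S_{-Y}(t)=-S_Y(-t)$.
Adding all classes gives $\chi(t)=t^2(t+\nu)\Phi(t^2)/1280$, where
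\begin{align*}
 \Phi(x)={}&\frac{1250}{x-16}+\frac{3840}{x-9}+\frac{640}{x-1}-\frac{300}x\\
 &+\frac{255(2x+14)}{x^2-9x+16}-\frac{330(18x-114)}{x^2-17x+64}.
\end{align*}
For $x>16$ we have $\Phi(x)=\sum_{j\ge0}f_jx^{-j-1}$, with
\[
 f_j=1250\cdot16^j+3840\cdot9^j+640-300\cdot\mathbf 1_{j=0}+255B_j-330A_j .
\]
Here $A_{j+1}=17A_j-64A_{j-1}$ and $B_{j+1}=9B_j-16B_{j-1}$. The first values are
\[
\begin{array}{c|rrrrr}
 j&0&1&2&3&4\\ \hline
 A_j&18&192&2112&23616&266304\\
 B_j&2&32&256&1792&12032\\
 f_j&0&0&0&583680&22302720
\end{array}
\]
By induction, $10\le A_{j+1}/A_j\le12$ and $B_{j+1}/B_j\ge4$.
Since $330\cdot12A_4<1250\cdot16^5$, every $f_j$ with $j\ge5$ is positive.
Thus $\chi(t)>0$ for $t>4$. Its leading coefficient is $583680/1280=456$. \qed

\section{Source relations}\label{app:sources}
\paragraph{Sector inequality.}
Lemma~\ref{lem:deletion} is the general-budget form of the deletion identities in
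\citet[Section~5]{rhee2026}. The trace formulas for $c_R$ and $c_F$ appear there at
three deletions. Rhee's proof for balanced replicas also uses an adjacent-mass
identity and a Cauchy bound, followed by polynomial certificates.
We borrow those two ideas. On an ETF the moment $u_0$ is known exactly, and the two
lower bounds on $\eta$ finish the argument.

\paragraph{Diagram reduction.}
The moves in Lemma~\ref{lem:reduction} are series and parallel reductions of the
kind used for association schemes \citep{jaeger1995}.
Partition expansions for random subframes appear in \citet{magsino2021}.
The sum $\Gamma$ is a signed analogue of the edge count in Sims's criterion for the
4-vertex condition \citep[Proposition~2.1]{brouwer2021}.
Counts of small principal submatrices of ETFs are studied by \citet{bodmann2005}
and \citet{greaves2024}. We claim no novelty for the counts $N_\pm$ or for the
reduction principle. Our work identifies the first undetermined terms in this risk
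and computes their coefficients.

\paragraph{The frames.}
Frames of this form go back to \citet{goethals1970}.
The Steiner construction allows a separate Hadamard matrix in each block
\citep{fickus2012}. Permuting part of a symplectic structure is also a known way to
obtain cospectral graphs \citep[Section~7]{brouwer2021}.
The contribution here is the choice of the two transpositions, the evaluation in
Lemma~\ref{lem:values}, and its consequence for the maximizers.

\end{document}
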